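# DATA SPHERING: THE PRICE OF EXACT SPHERICAL SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a sphering of $n$ independent observations in dimension $p\ge2$ *exact* if the sphered sample has a rotation invariant law under every elliptical density. The sphering may be randomized and may use $r$ further observations. We determine how far exactness is compatible with the accuracy of the square root decomposition (SRD). For $n>(p+1)(p+2)/2$, the least mean squared distance between an exactly sphered sample and the sample sphered by the SRD of its covariance matrix, in the worst case over normal populations, is $p^2\{(r+p+1)^{-1}+n^{-1}\}$ up to absolute constants. For fixed $p$, exact spherings that are consistent for $\Sigma^{-1/2}$ at all normal populations exist if and only if $r\to\infty$. However slowly $r$ grows, an exact sphering can then agree with SRD with probability tending to one, for any affine equivariant dispersion estimate with a given rate of convergence. A consequence for projection pursuit (PP) is given.

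*Key words and phrases:* Sphering, elliptical distribution, spherical symmetry, minimax lower bound, Bernoulli factory, projection pursuit.

## 1. Introduction

Data are sphered so that any direction which still stands out can be attributed to structure other than scale and correlation. An elliptical population has no such structure, and sphering with the true parameters leaves no preferred direction. With estimated parameters the method may create preferred directions of its own. This paper finds the cost of preventing that.

Let $p\ge2$. Let $\mathcal E$ be the class of laws of $\mu+\Sigma^{1/2}y$, where $\Sigma$ is positive definite and $y$ is a spherically symmetric $p$-vector with a Lebesgue density. We observe an i.i.d. sample $X=(x_1,\dots,x_n)$ and a *pilot* $x_{n+1},\dots,x_{n+r}$ of further independent observations from the same population; $r=0$ is allowed.

A *rule* chooses a nonsingular matrix $B$ and a vector $v$ as measurable functions of all $n+r$ observations and of independent auxiliary randomness. Its output is $Z=B(X-v\mathbf 1^\tau)$. The rule is *exact* if
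$$HZ\overset d=Z\quad\text{for every orthogonal }H\text{ and every population in }\mathcal E. \tag{1.1}$$
Let $\mu_n=\hat\mu(X)$ and $\Sigma_n=\hat\Sigma(X)$ be affine equivariant estimates, with $\Sigma_n$ almost surely positive definite. The rule is a *sphering based on* $(\mu_n,\Sigma_n)$ if $v=\mu_n$ and $B^\tau B=\Sigma_n^{-1}$.

Li and Zhang (1998) compared spherings by their invariance, consistency and asymptotic normality. Zhang (1998) obtained limit laws for the SRD matrix $\Sigma_n^{-1/2}$. He also proved that, for elliptical populations, the maximum of any PP index of the sphered sample has a law free of $(\mu,\Sigma)$. For spherings, (1.1) extends this conclusion from the maximum to the whole index and makes the index isotropic (Section 3). We ask whether this stronger property can be had together with the limit laws.

Kessy, Lewin and Strimmer (2018) compared spherings by population criteria. Huffer and Park (2007) used triangular sphering because its output has a law free of $(\mu,\Sigma)$. Iwashita and Klar (2014, 2020) studied the joint law of SRD residuals under ellipticity and a test built from them. To our knowledge, no earlier work gives a lower bound for all exact rules, or an exact rule with the limit law of SRD.

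We prove a lower bound that is sharp up to an absolute constant in $n$, $r$ and $p$ simultaneously. It shows that the observations being sphered, however numerous, cannot substitute for a pilot. We then show that the whole cost can be confined to an event of small probability, so that any pilot of unbounded size suffices to recover the limit laws.

Section 2 states these results, Section 3 applies them to PP, and Section 4 contains the proofs.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $W_p(\nu,\Sigma)$ is the Wishart law. A *Haar matrix* is uniformly distributed on the orthogonal group. We write $\bar x$ and $S_n$ for the mean and covariance matrix (divisor $n$) of $X$. For positive definite $M$, $\ell(M)$ is the inverse of its lower triangular Cholesky factor.

## 2. Exactness and the accuracy of the sphering matrix

### 2.1 *A lower bound*

Write $M=A\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)A^\tau$, with $A$ orthogonal and $\lambda_1\ge\dots\ge\lambda_p>0$. The three classical sphering maps $b(M)$ are SRD, $M^{-1/2}$; the triangular map, $\ell(M)$; and the map of Friedman (1987), $\mathrm{diag}(\lambda_i^{-1/2})A^\tau$, with any measurable choice of $A$. The distance of a rule from one of them is
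$$L_b(B)=\frac1n\sum_{i=1}^n\|B(x_i-\bar x)-b(S_n)(x_i-\bar x)\|^2=\|Bb(S_n)^{-1}-I\|^2 .$$
Let $E_\Sigma$ denote expectation under $N(0,\Sigma)$.

**THEOREM 2.1.** *Let $n>(p+1)(p+2)/2$ and $r\ge0$, and let $b$ be any of the three classical maps. Every exact rule satisfies*
$$\sup_\Sigma E_\Sigma L_b(B)\ \ge\ \frac{p^2}{144}\Big(1-\frac{p+4}{n}\Big)^4\Big(\frac1{r+p+1}+\frac1n\Big). \tag{2.1}$$
*For spherings based on $(\bar x,S_n)$, the constant $144$ may be replaced by $36$.*

In particular, for these $n$ none of the three classical spherings based on $S_n$ is exact.

*Remark 2.1.* All three have rotation invariant output when the population is normal. So the obstruction comes from the non-normal members of $\mathcal E$, although the price is paid at normal ones.

### 2.2 *An example attaining the bound*

*Example 1. Triangular sphering in a random basis.* Let $\Gamma$ be a nonsingular matrix computed from the pilot, and let $O$ be an independent Haar matrix. Put $v=\mu_n$ and
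$$B=O\,\ell(O^\tau\Gamma\Sigma_n\Gamma^\tau O)\,O^\tau\Gamma . \tag{2.2}$$
This is a sphering based on $(\mu_n,\Sigma_n)$. Takemura (1984) used random bases in a similar way to symmetrize triangular covariance estimates.

**THEOREM 2.2.** *The sphering* (2.2) *is exact. Suppose further that $(\mu_n,\Sigma_n)=(\bar x,S_n)$, $n>p$, and $b$ is SRD or $\ell$. Take $\Gamma=b(S')$ if $r>16p$, where $S'$ is the covariance matrix of the pilot, and $\Gamma=I$ otherwise. Then, for an absolute constant $K_0$ and every normal population,*
$$E\,L_b(B)\le K_0\,p^2\Big(\frac1{r+p+1}+\frac1n\Big).$$

In Theorem 2.1 we have $(p+4)/n\le6/7$. Hence, for SRD and for $\ell$, the bound (2.1) is sharp up to an absolute constant in its entire range.

### 2.3 *Consistency and limit laws*

Now fix $p$ and let $r=r_n$.

**THEOREM 2.3.** (i) *Suppose $\liminf r_n<\infty$. For every sequence of exact rules, every nonempty open set of positive definite matrices contains a $\Sigma$ such that $B_n$ does not converge in probability to $\Sigma^{-1/2}$ under $N(0,\Sigma)$.*

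(ii) *Let $r_n\to\infty$ and $c_n\to\infty$ be given. There are exact spherings based on $(\mu_n,\Sigma_n)$ such that*
$$\Pr(B_n=\Sigma_n^{-1/2})\to1$$
*for every population in $\mathcal E$ for which $c_n(\Sigma_n-\sigma\Sigma)=O_p(1)$ with some $\sigma>0$. For each such law of $y$, the convergence is uniform in $(\mu,\Sigma)$.*

**COROLLARY OF THEOREM 2.3.** *Exact rules that are consistent for $\Sigma^{-1/2}$ at all normal populations exist if and only if $r_n\to\infty$. Under the conditions of* (ii), *$B_n$ has every limit law that $\Sigma_n^{-1/2}$ has, also when $(\mu,\Sigma)$ varies with $n$ and the law of $y$ is fixed.*

Thus, for nonsingular elliptical densities, the limit laws for SRD in Zhang (1998, Corollary of Theorem 2.1 and Theorem 2.2) are compatible with exactness when $r_n$ is as small as $\log\log n$. With a bounded pilot even consistency is lost.

*Remark 2.2.* There is no conflict with Theorem 2.1, since the rule in (ii) occasionally applies a completely random rotation. For spherings based on $(\bar x,S_n)$ we have $L_b\le4p$. By (2.1), the worst-case probability of departing from SRD is therefore at least a constant times $p/(r+p+1)$. Part (ii) is an existence result, and we do not determine the best rate for this probability.

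## 3. Applications to PP

Let $Q$ be a Borel function on $R^n$. The PP index of the sphered sample is the random field $Q(a^\tau Z)$, $\|a\|=1$. Since $Q$ may be injective, exactness is equivalent to the isotropy of all these fields.

**PROPOSITION 3.1.** *Let $Z$ be the output of an exact sphering based on $(\mu_n,\Sigma_n)$, for a population in $\mathcal E$. The law of the field $Q(a^\tau Z)$ is free of $(\mu,\Sigma)$ and of the choice of exact sphering. If $Q$ is continuous and the maximum is almost surely attained on a single axis, then this axis is uniformly distributed and independent of the maximum, whatever the law of $y$.*

The maximum itself does not depend on the sphering (Zhang (1998), Lemma 3.1), so Zhang's limit theorem for Friedman's index is unchanged. What exactness adds is a finite-sample null law for the direction that PP reports. Under the conditions of Theorem 2.3(ii), that direction can equal the one found after SRD with probability tending to one.

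## 4. Proofs

We begin with a reduction. Given an exact rule, put $\tilde B=(BS_nB^\tau)^{-1/2}B$. This is a sphering based on $(\bar x,S_n)$. Its output is obtained from $Z$ by centring and SRD, which commute with rotations, so it is exact.

The matrix $\tilde Bb(S_n)^{-1}$ is the orthogonal polar factor of $Bb(S_n)^{-1}$, hence an orthogonal matrix nearest to it. The triangle inequality gives $L_b(\tilde B)\le4L_b(B)$. Also, at a normal population, $B_n\to\Sigma^{-1/2}$ in probability implies the same for $\tilde B_n$. So it suffices to prove Theorems 2.1 (with constant 36) and 2.3(i) for spherings based on $(\bar x,S_n)$.

**LEMMA 4.1.** *Let $n>(p+1)(p+2)/2$. For an exact sphering based on $(\bar x,S_n)$, every $\Sigma$, and every symmetric $C$ with trace zero,*
$$E_\Sigma\,\mathrm{tr}(CB\Sigma B^\tau)=0. \tag{4.1}$$

PROOF. Put $\rho_i=x_i^\tau\Sigma^{-1}x_i$ for $i\le n+r$. For bounded $g\ge0$, the product of $g(x^\tau\Sigma^{-1}x)$ and the normal density is a multiple of a density in $\mathcal E$. Hence, for bounded $f$,
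$$E_\Sigma\Big[\{f(HZ)-f(Z)\}\prod_{i=1}^{n+r}g(\rho_i)\Big]=0 .$$
As in Halmos (1946), take $g=\sum_jt_jg_j$ and extract the coefficient of $t_1\cdots t_{n+r}$. If $\rho^*$ lists the $\rho_i$ in an independent uniformly random order, this gives
$$(HZ,\rho^*)\overset d=(Z,\rho^*). \tag{4.2}$$

We claim that, almost surely, $x^\tau\Sigma^{-1}x$ is the only polynomial $q$ of degree at most two such that $q(x_i)=\rho_{\pi(i)}$, $i\le n$, for some injection $\pi:\{1,\dots,n\}\to\{1,\dots,n+r\}$.

Let $k=(p+1)(p+2)/2$. Form the $n\times(k+1)$ matrix whose $i$-th row consists of the $k$ monomials of degree at most two at $x_i$, followed by $\rho_{\pi(i)}$. Its first $k$ columns are almost surely independent, which settles the case $\pi(i)\equiv i$.

Otherwise choose $i$ with $\pi(i)\ne i$, and $j\le n$ outside $\{i,\pi(i)\}$. Consider a configuration with $x_i=x_j$ that is otherwise generic. The first $k$ columns still have rank $k$, since $n-1\ge k$. The only tie among the $\rho$'s is $\rho_i=\rho_j$, and $\pi(i)\notin\{i,j\}$. So rows $i$ and $j$ differ in the last entry and only there, and the matrix has rank $k+1$. Some minor of order $k+1$ is therefore a nonzero polynomial in the data. It vanishes with probability zero (Okamoto (1973)), and the claim follows.

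Since $x_i=\bar x+B^{-1}z_i$, the claim says that $(Z,\rho^*)$ almost surely determines the polynomial
$$z\mapsto(\bar x+B^{-1}z)^\tau\Sigma^{-1}(\bar x+B^{-1}z).$$
Its quadratic part has matrix $(B\Sigma B^\tau)^{-1}$, and replacing $Z$ by $HZ$ conjugates this matrix by $H$. By (4.2), the law of $B\Sigma B^\tau$ is invariant under orthogonal conjugation. Its trace $\mathrm{tr}(S_n^{-1}\Sigma)$ is integrable, so its mean is a multiple of $I$. ∎

PROOF OF THEOREM 2.1. Put
$$\nu=n-1,\qquad h=\nu-p\ge4,\qquad a=r+p+1,\qquad N=a+h-1,$$
$$W=nS_n,\qquad V=n\bar x\bar x^\tau+\sum_{i>n}x_ix_i^\tau .$$
Given $\Sigma$, the matrices $W$ and $V$ are independent, with laws $W_p(\nu,\Sigma)$ and $W_p(r+1,\Sigma)$.

Give $\Theta=\Sigma^{-1}$ the prior $W_p(p,\Psi^{-1})$, and let $E$ denote joint expectation. Given $V$, the law of $\Theta$ is $W_p(a,(\Psi+V)^{-1})$. Given all the data, the mean of $\Sigma$ is $(\Psi+V+W)/N$.

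Let $b_W=n^{-1/2}b(S_n)$ and $U=Bb(S_n)^{-1}$, so that $U$ is orthogonal and $L_b(B)=\|U-I\|^2$. Let $D=b_W(\Psi+V)b_W^\tau$, and let $D_0$ be its traceless part. Since $b_WWb_W^\tau=I$, the posterior mean of $b_W\Sigma b_W^\tau$ is $(I+D)/N$.

Take $C=\mathrm{diag}(2i-p-1)_{i\le p}$. Then (4.1) gives $E\,\mathrm{tr}(CUDU^\tau)=0$. Using $\|C-U^\tau CU\|\le2(p-1)\|U-I\|$, we obtain
$$\begin{aligned}N\,E\,\mathrm{tr}(Cb_W\Sigma b_W^\tau)&=E\,\mathrm{tr}\{(C-U^\tau CU)D_0\}\\&\le2(p-1)\big\{\sup_\Sigma E_\Sigma L_b(B)\big\}^{1/2}\big(E\|D_0\|^2\big)^{1/2}.\end{aligned} \tag{4.3}$$

*The right side of* (4.3). The matrix $\Theta^{1/2}W\Theta^{1/2}$ is $W_p(\nu,I)$ and independent of $(\Theta,V)$. The matrix $\Theta^{1/2}(\Psi+V)\Theta^{1/2}$ has the eigenvalues of a $W_p(a,I)$ matrix. By orthogonal invariance, the eigenvalues of $D$ are distributed as those of $FG$, where $F^{-1}\sim W_p(\nu,I)$ and $G\sim W_p(a,I)$ are independent. The Wishart moments are
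$$E\{\mathrm{tr}((FG)^2)\mid F\}=(a^2+a)\,\mathrm{tr}F^2+a(\mathrm{tr}F)^2,$$
$$E\{(\mathrm{tr}FG)^2\mid F\}=a^2(\mathrm{tr}F)^2+2a\,\mathrm{tr}F^2 .$$
The inverse Wishart moments (von Rosen (1988)) are
$$E\,\mathrm{tr}F^2=\frac{p(\nu-1)}{h(h-1)(h-3)},\qquad E(\mathrm{tr}F)^2=\frac{p\{p(h-2)+2\}}{h(h-1)(h-3)}. \tag{4.4}$$
Substitution in $\|D_0\|^2=\mathrm{tr}D^2-(\mathrm{tr}D)^2/p$ yields, for every $\Psi$,
$$E\|D_0\|^2=\frac{(p-1)(p+2)\,aN}{h(h-1)(h-3)}. \tag{4.5}$$

*The left side of* (4.3). First let $b=\ell$. Then $b_W\Sigma b_W^\tau=T^{-1}T^{-\tau}$, where $T$ is the Cholesky factor of a $W_p(\nu,I)$ matrix. By Bartlett's decomposition, its $i$-th diagonal entry has mean
$$m_i=\frac1{\nu-i-1}\Big(1+\frac{i-1}{\nu-i}\Big)=\frac{\nu-1}{(\nu-i)(\nu-i-1)} .$$
Since $m_{i+1}-m_i\ge2/\nu^2$,
$$E\,\mathrm{tr}(CT^{-1}T^{-\tau})=\sum_{i<j}(m_j-m_i)\ge\frac{p^3-p}{3\nu^2}. \tag{4.6}$$

For the other two maps we let the eigenvalues disperse, as in Takemura and Sheena (2005). Take $\Psi=\Delta^2$ with $\Delta=\mathrm{diag}(1,\varepsilon,\dots,\varepsilon^{p-1})$. We can realize $(\Sigma,W)$ as $(\Delta\Sigma_1\Delta,\ \Delta LL^\tau\Delta)$, where $L$ is lower triangular and $(\Sigma_1,L)$ does not depend on $\varepsilon$. Then $\ell(W)\Sigma\ell(W)^\tau$ does not depend on $\varepsilon$ either.

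Let $\Delta L=A\,\mathrm{diag}(s_i)R$ be the singular value decomposition, with the $s_i$ decreasing. Then $b_W$ is $R\ell(W)$ for Friedman's map and $AR\ell(W)$ for SRD. The $i$-th columns $A_i$ of $A$ and $R_i$ of $R^\tau$ satisfy
$$\|L^\tau\Delta A_i\|=\|\Delta LR_i\|=s_i=O(\varepsilon^{i-1}).$$
Hence their first $i-1$ coordinates tend to zero as $\varepsilon\to0$. Every limit point of $A$ or $R$ is thus triangular and orthogonal, so it is diagonal and commutes with $C$. By dominated convergence, $E\,\mathrm{tr}(Cb_W\Sigma b_W^\tau)$ tends to the left side of (4.6).

For all three maps, (4.3), (4.5) and (4.6) now give
$$\sup_\Sigma E_\Sigma L_b(B)\ge\frac{p^2(p+1)^2}{36(p-1)(p+2)}\cdot\frac Na\cdot\frac{h(h-1)(h-3)}{\nu^4}.$$
Finally, $(p+1)^2\ge(p-1)(p+2)$, $N/a\ge(h-1)(1/a+1/n)$, and $(h-3)/\nu\ge1-(p+4)/n$. ∎

PROOF OF THEOREM 2.2. We have $\ell(LML^\tau)L=\ell(M)$ for lower triangular $L$ with positive diagonal. Every nonsingular matrix is such an $L$ times an orthogonal matrix. So the triangularly sphered sample has a law free of $(\mu,\Sigma)$; this is the fact behind Theorem 3.1 of Zhang (1998). Apply it to $O^\tau\Gamma X$, given $(O,\Gamma)$. It shows that $O^\tau Z$ is independent of $O$, and hence $Z=O(O^\tau Z)$ satisfies (1.1).

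If $\min(n,r)\le16p$, the risk bound follows from $L_b\le4p$. Otherwise let $b_1(M)$ be (2.2) with $M$ in place of $\Sigma_n$. The orthogonal matrix $U(M)=b_1(M)b(M)^{-1}$ is unchanged by rescaling $M$, and $U(S')=I$.

Along a smooth path $M_t$, let $K=\dot\beta\beta^{-1}$, where $\beta$ is $b(M_t)$ or $b_1(M_t)$. Differentiating $\beta M\beta^\tau=I$ gives
$$\|K+K^\tau\|=\|M^{-1/2}\dot MM^{-1/2}\|.$$
For $\ell$ and $b_1$, the matrix $K$ is triangular in some orthonormal basis. For SRD, $K_{ij}=\dot\beta_{ij}\lambda_j^{1/2}$ in an eigenbasis of $M$, with $\dot\beta$ symmetric. In each case $\mathrm{tr}K^2\ge0$, that is, $\|K-K^\tau\|\le\|K+K^\tau\|$.

The matrix $\dot UU^\tau=K_{b_1}-UK_bU^\tau$ is skew symmetric, so it is the difference of the skew parts of these two terms. Therefore $\|\dot U\|\le\|M^{-1/2}\dot MM^{-1/2}\|$.

Join suitable multiples of $S'$ and $S_n$ to $\Sigma$ by paths of the form $\Sigma^{1/2}G^t\Sigma^{1/2}$. We obtain
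$$L_b(B)^{1/2}\le\|\log G_{r-1}\|+\|\log G_{n-1}\|,\qquad \nu G_\nu\sim W_p(\nu,I).$$
For $\nu\ge16p$, the least eigenvalue of $G_\nu$ is below $1/4$ with probability at most $e^{-\nu/32}\le32/\nu$ (Davidson and Szarek (2001), Theorem II.13). Outside this event, $\|\log G_\nu\|\le2\|G_\nu-I\|$. The bound follows from $E\|G_\nu-I\|^2=p(p+1)/\nu$ and $L_b\le4p$. ∎

PROOF OF THEOREM 2.3(i). Pass to a subsequence on which $r_n=r$. Suppose that consistency holds for all $\Theta=\Sigma^{-1}$ in a nonempty open set $\mathcal O$. Fix a symmetric traceless $C$, put $M_n=B_n^\tau CB_n$, and define $W,V$ as in the proof of Theorem 2.1.

Let $p_\Theta$ be the normal likelihood. Since $\mathrm{tr}(M_nW)=n\,\mathrm{tr}C=0$, the derivative of $\log p_\Theta$ in the direction $M_n$ is
$$\tfrac12(n+r)\,\mathrm{tr}(M_n\Sigma)-\tfrac12\mathrm{tr}(M_nV).$$
By (4.1), the first term has mean zero.

Let $\varphi$ be smooth with compact support in $\mathcal O$. For fixed data and auxiliary randomness, the derivative of $\varphi(\Theta)p_\Theta$ in the direction $M_n$ integrates to zero in $\Theta$, as in the proof of the van Trees inequality. Integrating also over the data gives
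$$\int E_\Sigma\big[\mathrm{tr}\{M_n\nabla\varphi(\Theta)\}-\tfrac12\varphi(\Theta)\,\mathrm{tr}(M_nV)\big]\,d\Theta=0. \tag{4.7}$$

We have $\|M_n\|\le\|C\|\,\|S_n^{-1}\|$. By (4.4) and independence, $\|S_n^{-1}\|(1+\|V\|)$ is bounded in $L^2$, uniformly for large $n$ and for $\Theta$ in the support of $\varphi$. This justifies both the interchange of integrals and passage to the limit in (4.7).

Now $M_n\to M(\Theta)=\Theta^{1/2}C\Theta^{1/2}$ in probability, and $E_\Sigma\,\mathrm{tr}\{M(\Theta)V\}=(r+1)\,\mathrm{tr}C=0$. Thus $\int\mathrm{tr}\{M\nabla\varphi\}\,d\Theta=0$ for all $\varphi$. In other words, the smooth vector field $M$ has divergence zero on $\mathcal O$, for every $C$.

Choose $\Theta_0\in\mathcal O$ that is not a multiple of $I$. Work in an orthonormal basis in which $\Theta_0^{1/2}=\mathrm{diag}(s_i)$, and take $C=\mathrm{diag}(C_i)$ with $C_i=s_i-\bar s$, where $\bar s$ is the average of the $s_i$. The derivative of $M$ at $\Theta_0$ multiplies the $(i,j)$ entry of an increment by $(C_is_i+C_js_j)/(s_i+s_j)$. The divergence at $\Theta_0$ is therefore
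$$\sum_{i\le j}\frac{C_is_i+C_js_j}{s_i+s_j}=\frac12\sum_{i<j}\frac{(s_i-s_j)^2}{s_i+s_j}>0,$$
a contradiction. ∎

The rule in Theorem 2.3(ii) accepts SRD with a probability that cancels its directional bias. Lemma 4.2 identifies the required weight, which depends on the unknown $\Sigma$. Lemmas 4.3 and 4.4 produce a coin with that weight from a finite pilot. This is a problem of the Bernoulli factory type (Keane and O'Brien (1994)).

Let $d=p(p-1)/2$. For a matrix $M$ with eigenvalues $\lambda_i$, and for positive definite $P$ and $\Lambda$, put
$$s(M)=\prod_{i<j}(\lambda_i+\lambda_j),\qquad J_P(\Lambda)=\frac{s(P\Lambda)}{s(P)} .$$

**LEMMA 4.2.** *Fix nonsingular $A$ and $T$. For orthogonal $H$, write $AHT=PR$ with $P$ positive definite and $R$ orthogonal, and let $\Lambda=P^{-1}AA^\tau P^{-1}$. Then $\Lambda=R(T^\tau T)^{-1}R^\tau$. The map $H\mapsto R$ is a diffeomorphism of the orthogonal group, with Jacobian $|\det T|^{p-1}J_P(\Lambda)$ relative to Haar measure.*

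PROOF. The formula for $\Lambda$ follows from $P^{-1}A=RT^{-1}H^\tau$. Given $R$, the matrix $A^{-1}PRT^{-1}$ is orthogonal exactly when $PR(T^\tau T)^{-1}R^\tau P=AA^\tau$. This equation has a unique positive definite solution $P$, which is smooth in $R$. So the map is a diffeomorphism.

Write $\dot H=\Omega H$ and $\dot R=\Xi R$, with $\Omega$ and $\Xi$ skew symmetric. Then $A\Omega A^{-1}P=\dot P+P\Xi$. Subtracting the transpose gives
$$P\Lambda\Omega'+\Omega'\Lambda P=P\Xi+\Xi P,\qquad \Omega'=(PA^{-\tau})\,\Omega\,(PA^{-\tau})^\tau .$$
On skew symmetric matrices, $\Omega\mapsto M\Omega+\Omega M^\tau$ has determinant $s(M)$, and $\Omega\mapsto M\Omega M^\tau$ has determinant $(\det M)^{p-1}$. Since $|\det(PA^{-\tau})|=|\det T|$, the Jacobian is as stated. ∎

For a $p\times k$ matrix $g$, write $\delta(g)=\det(g^\tau\Lambda g)$, with $\delta(g)=1$ if $k=0$. Call $g$ a *frame* if its columns are orthonormal.

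**LEMMA 4.3.** *There are random frames $g_1,\dots,g_d$, with $d$ columns in total, such that $J_P(\Lambda)=E\prod_{l=1}^d\delta(g_l)$ for all $\Lambda$. Their joint law depends measurably on $P$ and does not depend on $\Lambda$.*

PROOF. We use two facts about the zonal polynomials $C_\kappa$ (Faraut and Korányi (1994), Chapter XI).

First, let unitary matrices act on complex symmetric matrices by $M\mapsto UMU^\tau$. The homogeneous polynomials of degree $d$ in $M$ split into pairwise inequivalent irreducible spaces, indexed by the partitions $\kappa$ of $d$ with at most $p$ parts. Their reproducing kernels are positive multiples of $C_\kappa(M_1\bar M_2)$.

Second, if $O_k$ denotes the first $k$ columns of a Haar matrix and $\kappa_{p+1}=0$, then for symmetric $M$,
$$C_\kappa(M)=C_\kappa(I)\,E\prod_{k=1}^p\det(O_k^\tau MO_k)^{\kappa_k-\kappa_{k+1}},\qquad C_\kappa(I)>0. \tag{4.8}$$

The function $s$ is the Schur function of the partition $(p-1,\dots,1,0)$. It is thus the character of a polynomial representation $\pi$ of degree $d$, which may be chosen with $\pi(M^*)=\pi(M)^*$. So $s(M_1\bar M_2)=\mathrm{tr}\{\pi(M_1)\pi(M_2)^*\}$ is an invariant positive semidefinite kernel. By Schur's lemma, $s$ is a combination of the $C_\kappa$ with nonnegative coefficients.

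Apply (4.8) with $M=P^{1/2}\Lambda P^{1/2}$, and orthonormalize the columns of $P^{1/2}O_k$. This changes each determinant by a positive factor free of $\Lambda$. Add empty frames to make $d$ factors in each product. We have then written $J_P$ as a positive mixture of the required products, and the total mass is $J_P(I)=1$. ∎

**LEMMA 4.4.** *Let $u_1,u_2,\dots$ be the directions of independent $N(0,\Lambda)$ vectors. For each $\varepsilon>0$ there are an integer $N$, a function $c$ with $c(I)\ge1-\varepsilon$, and a jointly Borel function $\psi_g(u_1,\dots,u_N)\in[0,1]$ such that*
$$E\psi_g=c(\Lambda)\,\Lambda_{11}^{-k}\,\delta(g)$$
*for all positive definite $\Lambda$ and all $p\times k$ frames $g$, $0\le k\le p$.*

PROOF. Call a family of functions of $\Lambda$ *estimable* if its members are expectations of nonnegative statistics with a common bound and a common sample size. We also require these statistics to be semialgebraic, jointly in the index and the observations. Sums and products of estimable families are estimable, since disjoint observations can be used for the factors.

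*Step 1: a planar identity.* Fix a $p\times(k-1)$ matrix $g_*$ and vectors $w_1,w_2$. The function $q(w)=\delta((g_*,w))$ is a positive semidefinite quadratic form. Suppose that $q(w_1)$ and $q(w_2)$ are not both zero; this is a condition on ranks, free of $\Lambda$. Put
$$\xi(w)=\det\{(g_*,w)^\tau(u_1,\dots,u_k)\},\qquad \zeta=\frac{\xi(w_1)+\mathrm i\,\xi(w_2)}{\xi(w_1)-\mathrm i\,\xi(w_2)} .$$
To find the law of $\zeta$, we may replace $(u_1,\dots,u_k)$ by the underlying normal matrix $G$. Expansion along the last row gives $\xi(w)=w^\tau Gh$, where $h\ne0$ is a function of $g_*^\tau G$ and $g_*^\tau Gh=0$. Given $g_*^\tau G$, the linear form $\xi$ is therefore centred normal, with variance proportional to $q$.

It follows that there are $\gamma>0$ and a complex $z$, $|z|\le1$, such that
$$q(w_1\cos\theta+w_2\sin\theta)=\gamma\,|1+e^{-2\mathrm i\theta}z|^2,\qquad Ef(\zeta)=f(z), \tag{4.9}$$
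for every $f$ continuous on the closed unit disc and holomorphic inside. To check this, rotate the plane to principal axes, and let $\alpha^2\ge\beta^2$ be the eigenvalues of the form. Then $\gamma=(\alpha+\beta)^2/4$, $z=(\alpha-\beta)/(\alpha+\beta)$, and $\zeta=(\eta+z)/(1+z\eta)$ with $\eta$ uniform on the circle. The mean value property gives the second identity. This is the familiar wrapped Cauchy representation; see McCullagh (1996).

By (4.9), $1\pm\mathrm{Re}\,z$ and $1\pm\mathrm{Im}\,z$ are estimable. For independent copies $\zeta_1,\zeta_2$ and $|\omega|=1$,
$$1-|z|^2=E(1-\mathrm{Re}\,\zeta_1\bar\zeta_2),\qquad |1+\omega z|=E\,\mathrm{Re}\big\{(1+\omega\zeta_1)^{1/2}\,\overline{(1+\omega\zeta_2)^{1/2}}\big\}.$$
Each principal square root has argument in $[-\pi/4,\pi/4]$, so both integrands lie in $[0,2]$. These functions are therefore estimable too.

The first identity in (4.9) also gives
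$$\begin{aligned}4\gamma={}&(1-\mathrm{Re}\,z)\,q(w_1)+(1+\mathrm{Re}\,z)\,q(w_2)\\&+\tfrac12(1-\mathrm{Im}\,z)\,q(w_1+w_2)+\tfrac12(1+\mathrm{Im}\,z)\,q(w_1-w_2).\end{aligned}$$
For $t=\tan\theta\in[-1,1]$ we have $q(w_1+tw_2)=(1+t^2)|1+e^{-2\mathrm i\theta}z|^2\gamma$. Hence $q(w_1+tw_2)$ is a combination of $q(w_1)$, $q(w_2)$ and $q(w_1\pm w_2)$. The coefficients form estimable families indexed by $(g_*,w_1,w_2,t)$. If $q(w_1)=q(w_2)=0$, the same holds with zero coefficients.

*Step 2: reduction to finitely many matrices.* Let $g$ have entries in $[-1,1]$, and suppose that some entry $t$, in row $i$, is not in $\{0,\pm1\}$. Write its column as $w_1+te_i$ and apply Step 1 with $w_2=e_i$, the $i$-th coordinate vector. The four resulting matrices have entries in $[-1,1]$, and each has fewer entries outside $\{0,\pm1\}$. After at most $p^2$ rounds,
$$\delta(g)=\sum_{g'}\alpha_{g,g'}(\Lambda)\,\delta(g'). \tag{4.10}$$
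Here $g'$ ranges over the $p\times k$ matrices of rank $k$ with entries in $\{0,\pm1\}$, and the coefficients form an estimable family.

*Step 3: a common denominator.* Let $\mathcal F$ be the multiplicative group of ratios of strictly positive estimable functions. If $(g_*,w_1)$ and $(g_*,w_2)$ have rank $k$, then
$$q(w_1)/q(w_2)=|1+z|^2/|1-z|^2\in\mathcal F.$$
Put $\delta_k=\delta((e_1,\dots,e_k))$. The columns of $g'$ can be exchanged one at a time for $e_1,\dots,e_k$, in some order, keeping rank $k$. Hence $\delta(g')/\delta_k\in\mathcal F$.

Next take $g_*=(e_1,\dots,e_{k-1})$, $w_1=e_k$ and $w_2=e_{k+1}$, where $1\le k<p$. The planar form has determinant $\delta_{k-1}\delta_{k+1}=\gamma^2(1-|z|^2)^2$. Thus
$$\delta_{k-1}\delta_{k+1}/\delta_k^2=(1-|z|^2)^2/|1+z|^4\in\mathcal F.$$
Since $\delta_0=1$ and $\delta_1=\Lambda_{11}$, induction gives $\Lambda_{11}^{-k}\delta(g')\in\mathcal F$ for every $g'$ and $k$.

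Let $c_0$ be the product of the denominators of these finitely many ratios, scaled so that $c_0(I)=1$. By (4.10), there are semialgebraic statistics $0\le\phi_g\le K$, with a common sample size, such that
$$E\phi_g=c_0(\Lambda)\,\Lambda_{11}^{-k}\,\delta(g)$$
for all frames. When $\Lambda=I$, all these expectations equal one.

*Step 4: reducing the bound to one.* Let $\varepsilon'>0$, and take $m\ge K/\varepsilon'$ independent groups of observations. Write $\phi_g^{(j)}$ for the value of $\phi_g$ on group $j$. Let $\chi_i$ be the indicator of the event
$$\sup_g\frac1m\sum_{j\ne i}\phi_g^{(j)}\le1+\varepsilon',$$
and define
$$\psi_g=\frac1{(1+2\varepsilon')m}\sum_{i=1}^m\chi_i\,\phi_g^{(i)} .$$
These functions are semialgebraic, hence Borel. If some $\chi_i=1$, then $m^{-1}\sum_j\phi_g^{(j)}\le1+2\varepsilon'$ for every $g$. So $0\le\psi_g\le1$ always.

Since $\chi_i$ is independent of group $i$ and does not involve $g$, the required identity holds with $c=c_0\,E\chi_1/(1+2\varepsilon')$. The graphs of a semialgebraic family form a Vapnik–Červonenkis class. So the bounded family $\{\phi_g\}$ obeys the uniform law of large numbers (Pollard (1984), Chapter II), and at $\Lambda=I$ we have $E\chi_1\to1$ as $m\to\infty$. Take $\varepsilon'$ small and then $m$ large. ∎

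PROOF OF THEOREM 2.3(ii). Fix $\varepsilon\in(0,1)$, take $N=N(\varepsilon)$ from Lemma 4.4, and suppose $r\ge2dN$. Put $P=\Sigma_n^{1/2}$, and let $u_j$ be the direction of $P^{-1}(x_{n+2j-1}-x_{n+2j})$. A difference of independent spherical vectors is spherical. Given $X$, the $u_j$ are therefore distributed as in Lemma 4.4, with $\Lambda=P^{-1}\Sigma P^{-1}$.

Split the first $dN$ directions into groups $\mathbf u_1,\dots,\mathbf u_d$ of size $N$. Draw the frames of Lemma 4.3 for this $P$, and draw independent Haar matrices $O$ and $O'$. With probability
$$\prod_{l=1}^d\psi_{Og_l}(O\mathbf u_l),$$
*accept* and set $B=P^{-1}$. Otherwise set $B=O'P^{-1}$. By Lemmas 4.3 and 4.4,
$$\Pr(\text{accept}\mid X)=\bar c(\Lambda)J_P(\Lambda),\qquad \bar c(\Lambda)=E_O\Big[\Big\{\frac{c(O\Lambda O^\tau)}{(O\Lambda O^\tau)_{11}}\Big\}^d\Big]. \tag{4.11}$$
The function $\bar c$ depends only on the eigenvalues of $\Lambda$.

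To prove exactness, represent the sample as $X=\mu\mathbf 1^\tau+\Sigma^{1/2}HY$, where $Y=(y_1,\dots,y_n)$ and $H$ is an independent Haar matrix. Condition on $Y$, and put
$$T=\hat\Sigma(Y)^{1/2},\qquad Z_0=T^{-1}(Y-\hat\mu(Y)\mathbf 1^\tau). \tag{4.12}$$
By equivariance, $\Sigma^{1/2}HT=PR$ with $R$ orthogonal. The output is $RZ_0$ on acceptance and $O'RZ_0$ on rejection.

By Lemma 4.2, $\bar c(\Lambda)$ depends only on $T$. So (4.11), as a function of $H$, is a constant multiple of the Jacobian of $H\mapsto R$. Given $Y$ and acceptance, $R$ is therefore a Haar matrix. Given $Y$ and rejection, $O'R$ is a Haar matrix. This proves (1.1).

If the $u_j$ were uniform, the acceptance probability would be $c(I)^d\ge(1-\varepsilon)^d$, whatever the frames. Directions are unaffected by scale. The total variation distance between $N(0,\sigma\Lambda)$ and $N(0,I)$ is at most $K_p\|\sigma\Lambda-I\|$, with $K_p$ depending only on $p$. Since $\Lambda$ is orthogonally conjugate to $\hat\Sigma(Y)^{-1}$,
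$$\Pr(\text{accept})\ge(1-\varepsilon)^d-E\min\{1,\ dNK_p\|\sigma\hat\Sigma(Y)^{-1}-I\|\}.$$
The right side is free of $(\mu,\Sigma)$, and the norm in it is $O_p(1/c_n)$.

Let $\varepsilon_n\to0$ so slowly that $2dN(\varepsilon_n)\le\min(r_n,c_n^{1/2})$ for all large $n$. For the remaining $n$, always reject. The resulting rules are exact for every $n$, and their acceptance probability tends to one uniformly in $(\mu,\Sigma)$. ∎

PROOF OF THE COROLLARY OF THEOREM 2.3. Necessity is part (i). For sufficiency, apply (ii) with $\Sigma_n=S_n$ and $c_n=\sqrt n$. Two sequences that agree with probability tending to one have the same limit laws under any centring and scaling. ∎

PROOF OF PROPOSITION 3.1. With $Z_0$ as in (4.12), the output of any sphering is $Z=UZ_0$ for a random orthogonal $U$. Let $O$ be an independent Haar matrix. Exactness gives
$$Z\overset d=OZ=OUZ_0\overset d=OZ_0 .$$
The last law involves neither $(\mu,\Sigma)$ nor the rule. Given $Z_0$, the maximum of $Q(a^\tau OZ_0)$ is constant, and the maximizing axis is the image under $O$ of a fixed axis. ∎
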